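# Ergodicity on Arbitrary Graphs: The Optimal Rate of Local Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a stationary graph signal is a multiple of the Perron eigenvector of the graph shift, a vector that individual nodes do not know. We determine how well this mean can be estimated from one realization on a strongly connected $N$-node graph with nonnegative weights. Neighbors exchange messages of unrestricted size, in both directions, for $L\le N$ rounds. If the covariance is at most $pI$ and the nodes know the Perron eigenvalue, the minimax mean squared error per node is of order $p\min\{1,\log(eN/L)/L\}$. A linear unbiased estimator, the local harmonic average, attains this rate with no condition on degrees, spectral gap or normality. No estimator, linear or not, has a better worst-case order, even on weighted undirected graphs of bounded degree. For Gaussian signals, error $O(p\log N/L)$ is attained by nodes that know $N$ but not the eigenvalue. If the eigenvalue is known and the degrees, $p$ and the average power of the mean are bounded, a nonlinear estimator has error $O((\log^2L/L)^{1/3})$ however large the network is.

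**Index Terms.** Graph signal processing, ergodicity, law of large numbers, distributed estimation, minimax rates.

## I. Introduction

Ergodicity allows an expectation to be learned from a single realization. For a stationary time series whose power spectral density (PSD) is at most $p$, the average of $L$ consecutive samples estimates the mean with variance at most $p/L$. The computation is local, and its accuracy depends only on the length of the window.

Stationarity extends to signals on graphs [2], [3]. Gama and Ribeiro [1] studied ergodicity in this setting, where the ensemble mean is proportional to the Perron eigenvector $v_1$ of the graph shift. Their graph shift average adds $N$ successive diffusions of the signal. Under assumptions on the eigenvalues, they obtain a weak law of large numbers (WLLN) at the most favorable node. They also show that the optimal filter is an ideal low-pass filter, whose design uses the whole spectrum.

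This leaves open the counterpart of the classical rate. *What accuracy can a typical node reach after $L$ exchanges with its neighbors, on a graph about which nothing is assumed?* The difficulty is that $v_1$ depends on the entire network. A node cannot simply average its neighborhood, because it does not know how the mean varies there.

Existing results either avoid this difficulty or give slow rates. The accelerated gossip filters of [4] concern stochastic shifts, for which $v_1$ is constant. The distributed eigenvector iteration of [5] converges at a rate set by a spectral gap, and the local reconstruction method of [6] requires a stability condition. For symmetric shifts with bounded degrees and weights bounded above and below, Frączyk, Hayes, Sudan and Zhao [8], extending [7], bound the fraction of eigenvalues close to the largest one. Their result gives the normalized graph shift average an error of $O(p/\log L)$. To our knowledge, this is the best published guarantee that needs neither a gap nor a known eigenvector.

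We answer the question over all estimators computable in $L$ rounds with unrestricted two-way messages (Sec. II). As in [1], the nodes are given the largest eigenvalue. We introduce the *local harmonic average* (Def. 3) and prove that its mean squared error (MSE) is $O(p\log(eN/L)/L)$ for every nonnegative irreducible shift (Thm. 1). We then show that no local estimator improves on the order $p\min\{1,\log(eN/L)/L\}$ over weighted graphs (Thm. 2). Uniformly consistent estimation is therefore possible exactly when $L/\log N\to\infty$ (Cor. 1).

Two further results reduce the dependence on global quantities (Sec. IV). For Gaussian signals, the rate $p\log N/L$ is attained without any spectral information (Thm. 3). For bounded degrees and bounded signal power, the positivity of $v_1$ gives a polynomial rate in $L$ that does not involve $N$ (Thm. 4). Conclusions and open questions follow (Sec. V).

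Several tools are borrowed. We use the sparse covers of Awerbuch and Peleg [12], the random clustering of Miller, Peng and Xu [15], and an $\ell_1$ inequality for expanders due to Berinde et al. [14]. Counting solutions by their boundary values goes back at least to [13], and the removal of a sparse set of nodes is central to [7], [8]. The iteration in Thm. 4 is from [16], and we analyze it with an entropy function of the kind used by Eggermont [17]. Round complexities of order $\log N$ divided by the accuracy are familiar from distributed packing and covering, as is edge subdivision in their lower bounds [10], [11].

## II. Local Harmonic Averages

Let $S=(s_{ij})$ be a nonnegative irreducible shift on a set $\mathcal V$ of $N\ge2$ nodes. Self-loops are allowed, and $S$ need not be normal. Its Perron eigenvalue $\lambda_1$ is simple and has positive left and right eigenvectors. The unit right eigenvector is $v_1$.

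Distinct nodes are neighbors, written $i\sim j$, if $s_{ij}+s_{ji}>0$. Let $d$ be the hop distance, $B_L(k)$ the ball of radius $L$ about $k$, and $N_L=\max_k|B_L(k)|$. Throughout, $1\le L\le N$, so that $L\le N_L\le N$. Logarithms are natural, and $c,C$ are positive absolute constants.

**Definition 1 (Admissible signal).** A real random signal $x$ is *admissible* if its mean $\mu=\mathbb E[x]$ is a multiple of $v_1$ and its covariance is at most $pI$. We write $\xi=x-\mu$.

Every wide sense stationary signal in the sense of [1] with PSD at most $p$ is admissible.

**Definition 2 (Local estimator).** An estimator $\hat\mu$ is *$L$-local* if each $\hat\mu_k$ is a measurable function of $N$, $p$, $\lambda_1$, and the labels, signal values, incident weights and random bits of the nodes in $B_L(k)$. The random bits are independent of $x$. Its error is
$$\mathrm{MSE}(\hat\mu)=\frac1N\,\mathbb E\|\hat\mu-\mu\|^2 .$$

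These are the estimators computable in $L$ rounds of two-way exchanges with unrestricted messages [18]. They include the graph shift average with $L$ shifts.

A node does not know $v_1$, but it knows some of the equations that $v_1$ satisfies. Let $\mathcal N_i=\{i\}\cup\{j:s_{ij}>0\}$. For $U\subseteq\mathcal V$, define
$$\mathcal H(U)=\Big\{f\in\mathbb R^U:\ \sum_js_{ij}f_j=\lambda_1f_i\ \text{ whenever }\mathcal N_i\subseteq U\Big\},$$
and let $\Pi_U$ be the orthogonal projection onto $\mathcal H(U)$.

**Definition 3 (Local harmonic average).** The local harmonic average of radius $L$ is the signal
$$\hat\mu^L_k=[\Pi_Ux_U]_k,\qquad U=B_L(k). \tag{1}$$

It is linear, deterministic and $L$-local, and it uses neither $N$ nor $p$. When the ball is the whole graph it equals $[v_1v_1^{\mathsf T}x]_k$. For normal shifts, this is the output of the optimal filter of [1].

## III. Graph Ergodicity at the Optimal Rate

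We compute the moments of (1), prove a WLLN, and then show that its rate cannot be improved.

### A. Moments of Local Harmonic Averages

Write $\kappa_U(k)=[\Pi_U]_{kk}\in[0,1]$.

**Proposition 1.** *For admissible $x$, the average (1) is unbiased and $\operatorname{var}(\hat\mu^L_k)\le p\,\kappa_{B_L(k)}(k)$. Moreover, $\kappa_{U'}(k)\le\kappa_U(k)$ whenever $k\in U\subseteq U'$.*

*Proof.* See Appendix A.

### B. Weak Law of Large Numbers

**Theorem 1 (WLLN on every graph).** *Let $S$ be nonnegative and irreducible, let $x$ be admissible, and set $\rho=\log(eN_L/L)/L$. Then*
$$\mathrm{MSE}(\hat\mu^L)\le p\min\{1,100\rho\}. \tag{2}$$
*Consequently, for every $\eta>0$, all but at most $\eta N$ nodes satisfy*
$$\mathbb P\big(|\hat\mu^L_k-\mu_k|>\epsilon\big)\le\frac{100\,p\,\rho}{\eta\,\epsilon^2}\qquad\text{for all }\epsilon>0. \tag{3}$$

For $L=N$ we have $\rho=1/N$, the order sought in [1]. Some exceptional nodes are unavoidable. The center of a star carries half the energy of the adjacency eigenvector $v_1$, so its error does not vanish even with all the data.

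The proof compares the balls with a family of sets that barely overlap. For $J\subseteq\mathcal V$, let
$$U(J)=\bigcup_{i\in J}\mathcal N_i,\qquad \nu(J)=|U(J)|-|J|.$$
Thus $\nu(J)$ is the number of unknowns minus the number of equations in the rows $J$.

**Lemma 1 (Sparse cover).** *Let $h\ge1$ be an integer with $8h+2\le L$, and let $1+\delta=(N_L/(h+1))^{1/h}$. There is a partition of $\mathcal V$ into sets $J$ such that each $U(J)$ has diameter at most $L$ and $\sum_J\nu(J)\le\delta N$.*

*Proof.* See Appendix A.

*Proof of Thm. 1.* Prop. 1 gives $\mathrm{MSE}\le p$, so assume $\rho\le1/100$. Then $L\ge100$, and $h=\lfloor(L-2)/8\rfloor\ge L/16$. Take the partition of Lemma 1.

If $k\in J$, then $U(J)\subseteq B_L(k)$. By Prop. 1,
$$\sum_{k\in J}\operatorname{var}(\hat\mu^L_k)\le p\operatorname{tr}\Pi_{U(J)}=p\dim\mathcal H(U(J)).$$
The left kernel of $\lambda_1I-S$ is spanned by a positive vector, so any proper subset of its rows is linearly independent. Hence $\dim\mathcal H(U(J))\le\nu(J)$ if $J\ne\mathcal V$. If $J=\mathcal V$, the dimension is one. It follows that $\mathrm{MSE}\le p(\delta+1/N)$.

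Finally,
$$\log(1+\delta)\le\frac{16}{L}\log\frac{16N_L}{L}\le48\rho\le0.48,$$
so $\delta\le62\rho$. Since $1/N\le\rho$, this proves (2). Markov's inequality over the nodes, followed by Chebyshev's inequality, gives (3). ∎

Two examples illustrate the result.

**Directed cycle (classical WLLN).** Here $\mathcal H(B_L(k))$ consists of the constants, so (1) is the sample mean over a sliding window. Since $N_L\le3L$, Thm. 1 recovers the rate $p/L$.

**Weighted path (comparison with diffusion).** Take a path on $\{0,\dots,N-1\}$ with edge weights $1/100$. Let $r=\lceil\log_4(2L)\rceil$ and $v(k)=2^{\operatorname{dist}(k,2r\mathbb Z)}$, and choose the self-loops so that $Sv=v$. Well-separated peaks of this kind produce many large eigenvalues, as in [9].

Restrict $v$ to the nodes strictly between two consecutive multiples of $2r$. The resulting vector $f$ satisfies $f^{\mathsf T}(I-S)f=4/100$ and $\|f\|^2\ge4^r$. Different restrictions have disjoint, nonadjacent supports. Hence at least $\lfloor(N-1)/(2r)\rfloor$ eigenvalues exceed $1-1/(2L)$.

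At these eigenvalues the graph shift average $(L+1)^{-1}\sum_{\ell=0}^LS^\ell x$ has gain at least $1/2$. For covariance $pI$ and large $L$, its MSE is therefore at least $cp/\log L$. On the same graph, (1) has MSE $O(p/L)$.

### C. A Converse for All Local Estimators

**Theorem 2 (Converse).** *For every $1\le L\le N$ and every $L$-local estimator, there are a symmetric nonnegative irreducible shift on $N$ nodes, with at most 15 neighbors per node, and an admissible signal $x\sim\mathcal N(\mu,pI)$ such that*
$$\mathrm{MSE}(\hat\mu)\ge c\,p\min\Big\{1,\frac{\log(eN/L)}{L}\Big\}.$$
*The mean can be chosen with $\|\mu\|_\infty\le N^2\sqrt p$. If $L\ge\log^3N$, all edge weights can be taken equal to $1/100$, with self-loop weights in $[1/2,1]$.*

These signals are stationary in the sense of [1]. Combining Thms. 1 and 2 gives the main result.

**Corollary 1 (Minimax rate).** *Take the infimum over $L$-local estimators, and the supremum over nonnegative irreducible shifts on $N$ nodes and admissible signals. Then, up to absolute constants,*
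$$\inf_{\hat\mu}\ \sup_{S,x}\ \mathrm{MSE}(\hat\mu)\asymp p\min\Big\{1,\frac{\log(eN/L)}L\Big\},\qquad1\le L\le N.$$
*For fixed $p$ and $N\to\infty$, this tends to zero if and only if $L/\log N\to\infty$.*

To prove Thm. 2, we build a graph in which distant self-loops can change the mean on one small set of nodes while barely changing it on the rest of their neighborhood.

Given a connected undirected graph, a positive vector $\phi$, a nonempty set $\mathcal V_0$ and $w\in\mathbb R^{\mathcal V_0}$, let $g_w$ be the unique solution of
$$g_w=w\ \text{ on }\mathcal V_0,\qquad\sum_{j\sim i}\phi_j\big(g_w(j)-g_w(i)\big)=0\ \text{ for }i\notin\mathcal V_0. \tag{4}$$
This is the harmonic extension of $w$ for the conductances $\phi_i\phi_j$. It is linear in $w$ and lies between $\min w$ and $\max w$.

**Lemma 2 (Hidden perturbations).** *Let $C_1=144000$, suppose $N\ge160C_1L$, and set*
$$D=\min\big\{L,\ \lfloor\log_{160}(N/(C_1L))\rfloor\big\}.$$
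*There are a connected $N$-node graph of degree at most 15, a vector $\phi$ with entries in $(0,1]$, a set $\mathcal V_0$, and at least $ND/(72L)$ disjoint node sets, called tails, such that:*

1. *$\phi_j/\phi_i\le\Theta:=\exp(4D^3/L)$ whenever $i\sim j$.*
2. *Each tail $P$ is more than $L$ hops from $\mathcal V_0$, and $\|\phi_P\|\ge1$.*
3. *For each tail $P$ there is $w^P$, with $\|w^P\|_1\le N^2/4$, such that $g_{w^P}=1$ on $P$ and*
$$\sum_{j\in B_L(k)}\phi_j^2\,g_{w^P}(j)^2\le2\|\phi_P\|^2\qquad\text{for all }k\in P.$$

*Proof.* See Appendix B.

*Proof of Thm. 2.* We use a standard two-point bound. Consider two Gaussian instances with covariance $pI$, the same $\lambda_1$, and the same weights incident to $B_L(k)$. Suppose their means satisfy $\|(\mu-\mu')_{B_L(k)}\|^2\le p$. By Pinsker's inequality, the two laws seen by node $k$ are within total variation distance $1/2$. Integrating $(y-\mu_k)^2+(y-\mu'_k)^2\ge(\mu_k-\mu'_k)^2/2$ against the smaller of the two densities gives
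$$\mathbb E(\hat\mu_k-\mu_k)^2+\mathbb E'(\hat\mu_k-\mu'_k)^2\ge(\mu_k-\mu'_k)^2/4. \tag{5}$$

If $N<160C_1L$, take a path with edge weights $1/100$ and self-loops that make every row sum one. Apply (5) to the means $0$ and $\sqrt{p/N}\,\mathbf 1$. One of them gives MSE at least $p/(8N)$, which suffices.

Otherwise, apply Lemma 2. Set
$$\tau=\min\{1/100,\ 1/(60\Theta)\},\qquad m=N^2\sqrt p/2.$$
For $w$ in the cube $\Omega=[m,2m]^{\mathcal V_0}$, let $\mu^w_i=\phi_ig_w(i)$, so that $0<\mu_i^w\le N^2\sqrt p$. Define a symmetric shift $S^w$ with weight $\tau$ on every edge and with diagonal
$$s^w_{ii}=1-\tau\sum_{j\sim i}\mu^w_j/\mu^w_i .$$
Each of the at most 15 ratios is at most $2\Theta$, so $s_{ii}^w\in[1/2,1]$. Since $S^w\mu^w=\mu^w$ and $\mu^w>0$, we have $\lambda_1=1$, and $\mathcal N(\mu^w,pI)$ is admissible.

For $i\notin\mathcal V_0$, (4) gives $s^w_{ii}=1-\tau\sum_{j\sim i}\phi_j/\phi_i$, which does not depend on $w$. By property 2, a tail node therefore sees the same weights for every $w$.

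Fix a tail $P$, and let $\mathcal E_P(w)$ be the total expected squared error on $P$. Put $a=\sqrt{p/2}/\|\phi_P\|\le\sqrt p$. If $w$ and $w+aw^P$ both lie in $\Omega$, property 3 lets us apply (5) at every $k\in P$. Summing over $k$ gives
$$\mathcal E_P(w)+\mathcal E_P(w+aw^P)\ge a^2\|\phi_P\|^2/4=p/8.$$
Such $w$ fill at least a fraction $1-a\|w^P\|_1/m\ge1/2$ of $\Omega$. Hence the average of $\mathcal E_P$ over $\Omega$ is at least $p/32$.

Summing over the tails shows that some $w$ has MSE at least $pD/(2304L)$. This proves the bound, because $D\ge c\min\{L,\log(eN/L)\}$. Finally, $D\le(\log N)/5$. If $L\ge\log^3N$, then $\Theta\le e^{4/125}$ and $\tau=1/100$. ∎

**Remark 1 (Origin of the logarithm).** Suppose the nodes are also given $v_1$ and a precomputed partition. A maximal set of nodes at pairwise distances greater than $L/2$ yields a partition into at most $4N/L$ cells of diameter at most $L$. Projecting onto $v_1$ in each cell gives MSE at most $4p/L$. In the proof of Thm. 2 the topology is fixed, so such a partition could be supplied at no cost. The logarithm is thus the price of not knowing the eigenvector.

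## IV. Mean Estimation with Less Global Dependence

The average (1) uses the exact value of $\lambda_1$, and its guarantee involves the size of the balls. We address these two dependencies separately.

### A. Unknown Eigenvalue

**Theorem 3.** *There is a randomized $L$-local estimator, using $N$ but neither $\lambda_1$ nor $p$, such that for every nonnegative irreducible $S$ and every admissible Gaussian $x$,*
$$\mathrm{MSE}(\hat\mu)\le Cp\min\{1,\log N/L\}.$$

By Thm. 2, this order is optimal for $L\le N^{1-\varepsilon}$ with any fixed $\varepsilon>0$. The nodes form clusters, and each cluster fits its own eigenvalue to the data.

**Lemma 3 (Local clusters).** *Suppose $\lfloor L/9\rfloor\ge6\log N$. There is a random partition of $\mathcal V$, depending only on the topology, $N$ and random bits, in which every node $k$ can determine its cluster $J$ from $B_L(k)$, and $U(J)\subseteq B_L(k)$. The expected number of clusters is at most $CN/L$, and $\mathbb E\sum_J\nu(J)\le CN\log N/L$.*

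**Lemma 4 (Fitting the eigenvalue).** *Let $\emptyset\ne J\ne\mathcal V$ and $U=U(J)$. Consider all $f\in\mathbb R^U$ that satisfy $\sum_js_{ij}f_j=\lambda f_i$ on $J$ for some $\lambda$ larger than the spectral radius of $S_{JJ}$. Let $\hat f$ be a point nearest to $x_U$ in the closure of this set, with ties broken lexicographically. If $x$ is admissible and Gaussian, then*
$$\mathbb E\|\hat f-\mu_U\|^2\le Cp\,(\nu(J)+\log N).$$

*Proofs.* See Appendix C.

*Proof of Thm. 3.* If $\lfloor L/9\rfloor<6\log N$, output $x$. Otherwise form the clusters of Lemma 3. Node $k$ outputs the entry $\hat f_k$ of the fit for its cluster. If the cluster is all of $\mathcal V$, the node sees $S$ and outputs $[v_1v_1^{\mathsf T}x]_k$ instead, for a total error of at most $p$. The partition is independent of $x$, so Lemmas 3 and 4 bound the total error by $CpN\log N/L$. ∎

### B. A Rate Independent of the Network Size

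The instances in Thm. 2 have large means. When the power of the mean and the degrees are bounded, a prescribed accuracy can be reached in a number of rounds that does not grow with the network.

**Theorem 4.** *For $2\le L\le N$ there is a randomized $L$-local estimator, using $\lambda_1$ but neither $N$ nor $p$, with the following property. For every nonnegative irreducible $S$ with at most $\Delta$ neighbors per node, and every admissible $x$,*
$$\mathrm{MSE}(\hat\mu)\le C\Big(p+\frac{\|\mu\|^2}{N}\log(\Delta+1)\Big)\Big(\frac{\log^2L}{L}\Big)^{1/3}.$$

No bound on the weights is needed, and the signal need not be Gaussian.

The estimator first builds a small nonnegative dictionary that nearly represents the mean. Fix an integer $1\le R<N$. Let each node be an *anchor* independently with probability $\alpha$, and let $W$ be the set of anchors. Give a walk $k_0,\dots,k_n$ the weight $\prod_{\ell=1}^n(s_{k_{\ell-1}k_\ell}/\lambda_1)$, where $n=0$ is allowed.

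For $i\in W$, let $\tilde T_{ki}$ be the total weight of the walks from $k$ to $i$ that stay in $B_R(k)$ and meet $W$ only at their last step. Normalize the columns of $\tilde T$ to unit length to obtain $T$, and let $\mathcal C=\{T\theta:\theta\ge0\}$.

**Lemma 5 (Anchor dictionary).** *The entries of $\tilde T$ are finite, and $\mathbb E\operatorname{dist}(v_1,\mathcal C)^2\le e^{-\alpha R}$.*

The projection $y^*(x)$ of $x$ onto $\mathcal C$ is not local, so we approximate it by the iteration of [16]. Let $K=T^{\mathsf T}T$, and let $b$ be the entrywise positive part of $T^{\mathsf T}x$. Define
$$\theta^0=\mathbf 1,\qquad\theta_i^{s+1}=\frac{\theta_i^s\,b_i}{[K\theta^s]_i},\qquad F(x)=\frac1t\sum_{s=1}^tT\theta^s, \tag{6}$$
with $\theta^{s+1}_i=0$ when $b_i=0$. If $W$ is empty, set $F=0$.

**Lemma 6 (Local projection).** *The map $F$ is $(2t+3)R$-local. With $\omega=\min\{1,(\log N_{2R})/t\}$, every $x$ satisfies*
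$$\|F(x)\|\le\|y^*(x)\|,\qquad\|F(x)-y^*(x)\|^2\le\omega\|y^*(x)\|^2.$$

*Proofs.* See Appendix D.

*Proof of Thm. 4.* If $L$ is below an absolute constant, output $x$. Otherwise set
$$R=\lceil(L\log L)^{1/3}\rceil,\qquad\alpha=\frac{\log L}R,\qquad t=\Big\lfloor\frac L{5R}\Big\rfloor,$$
and output $\hat\mu=F(x)-F(-x)$. This is $L$-local. By symmetry we may assume $\mu\ge0$.

Let $\Pi$ project onto the column space of $T$. Since $W$ is independent of $x$, we have $\mathbb E\|\Pi\xi\|^2\le p\alpha N$. The map $y^*$ is nonexpansive and depends on its argument only through $\Pi$. Also $y^*(-\mu)=0$, because $\mathcal C$ lies in the nonnegative orthant. Therefore
$$\|y^*(x)-y^*(\mu)\|\le\|\Pi\xi\|,\qquad\|y^*(-x)\|\le\|\Pi\xi\|.$$
In particular $\|y^*(x)\|\le\|\mu\|+\|\Pi\xi\|$. Lemma 6 and the triangle inequality give
$$\|\hat\mu-\mu\|\le\operatorname{dist}(\mu,\mathcal C)+\sqrt\omega\,\|\mu\|+3\|\Pi\xi\|.$$
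By Lemma 5,
$$\mathrm{MSE}(\hat\mu)\le3\Big(\frac1L+\omega\Big)\frac{\|\mu\|^2}N+27p\alpha.$$
Finally, $N_{2R}\le(\Delta+1)^{2R}$ and $t\ge L/(10R)$, so $\omega\le20R^2\log(\Delta+1)/L$. Substituting $R$ and $\alpha$ completes the proof. ∎

## V. Conclusions

When nodes know the Perron eigenvalue and communicate in both directions, the worst-case cost of estimating the ensemble mean in $L$ rounds is of order $p\min\{1,\log(eN/L)/L\}$. It is attained by projecting the observed neighborhood onto the local solutions of the eigenvector equation. For Gaussian signals the eigenvalue can be dispensed with, at rate $p\log N/L$. With bounded degrees and bounded power, a polynomial rate holds for networks of every size.

Three questions remain open. We count rounds only, and do not know the optimal rate when messages are short. The converse uses weighted shifts with self-loops, and does not settle the case of unweighted adjacency matrices. Finally, we do not know whether the exponent $1/3$ in Thm. 4 is optimal.

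## Appendix A. The Weak Law: Proof of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Since $\mu_U\in\mathcal H(U)$, the error of (1) is $[\Pi_U\xi_U]_k$. It has mean zero and variance at most $p\sum_j[\Pi_U]_{kj}^2=p\kappa_U(k)$. Next,
$$\kappa_U(k)=\max\{f_k^2:\ f\in\mathcal H(U),\ \|f\|\le1\}.$$
Restriction maps $\mathcal H(U')$ into $\mathcal H(U)$ and does not increase norms. This gives the monotonicity. ∎

*Proof of Lemma 1.* We follow the construction of [12]. Pick an unassigned node $i_0$ and let $Y_0=\mathcal N_{i_0}$. Given $Y_t$, let $J_{t+1}$ be the set of unassigned nodes $i$ for which $\mathcal N_i$ meets $Y_t$, and let $Y_{t+1}=U(J_{t+1})$. These sets increase, and $Y_t\subseteq B_{2t+1}(i_0)$. Stop at the first $t$ with $|Y_{t+1}|\le(1+\delta)|Y_t|$.

This happens for some $t<2h$. Otherwise each step would add at least one node, so $|Y_h|\ge h+1$. The next $h$ steps would give $|Y_{2h}|>(h+1)(1+\delta)^h=N_L$, although $Y_{2h}\subseteq B_L(i_0)$.

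Make $J=J_{t+1}$ a part, call $Y_t$ its core, and repeat with the remaining nodes. Since $U(J)\subseteq B_{4h+1}(i_0)$, its diameter is at most $L$. No remaining node $i$ has $\mathcal N_i$ meeting the core, so the cores are pairwise disjoint. Hence $\sum_J|U(J)|\le(1+\delta)N$, and subtracting $\sum_J|J|=N$ finishes the proof. ∎

## Appendix B. The Converse: Proof of Lemma 2

*Step 1: one layer.* We claim that for every $n$ there are five two-to-one maps $\pi_1,\dots,\pi_5$ from a set of size $2n$ onto a set of size $n$ with the following property. The matrix $M$ defined by $[Mw]_u=\frac15\sum_\ell w_{\pi_\ell(u)}$ satisfies
$$\|M^{\mathsf T}z\|_1\ge\|z\|_1/5\qquad\text{whenever }|\operatorname{supp}z|\le n/4000. \tag{7}$$

Choose the maps independently and uniformly. For $1\le j\le n/4000$, the probability that some $j$-element set has at most $3j$ images in total is at most
$$\binom{2n}j\binom n{3j}\Big(\frac{3j}n\Big)^{5j}\le\Big(\frac{18e^4j}n\Big)^j\le4^{-j}.$$
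These probabilities sum to less than one. Fix maps for which none of the events occurs.

We now use the argument of [14]. Order the support of $z$ by decreasing $|z_u|$, and list the pairs $(u,\ell)$ in that order. Call a pair repeated if its image has already appeared. The first $j$ nodes contribute at most $2j$ repeated pairs. By summation by parts, the sum of $|z_u|$ over repeated pairs is at most $2\|z\|_1$, so the sum over the other pairs is at least $3\|z\|_1$. The triangle inequality at each image gives (7).

*Step 2: the graph.* Let $r=\lceil2L/D\rceil$, so that $2\le r\le3L/D$. Let $n_0=\lfloor N/(12r2^D)\rfloor$. The definition of $D$ gives $n_0\ge4000\cdot80^D$.

Take layers $\mathcal V_0,\dots,\mathcal V_D$ with $|\mathcal V_i|=2^in_0$. Use Step 1 to choose maps from $\mathcal V_i$ to $\mathcal V_{i-1}$, with matrices $M_i$. Join each $u\in\mathcal V_i$, $i\ge1$, to each of $\pi_1(u),\dots,\pi_5(u)$ by a separate path of length $r$, called a *link*. To each $u\in\mathcal V_D$ attach a path $P_u$ of $2r$ new nodes. These paths are the tails.

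So far at most $12r|\mathcal V_D|\le N$ nodes have been used. Connect the nodes of $\mathcal V_0$ in a path, and attach any unused nodes to one of them as a pendant path. The graph is connected and has degree at most 15. The number of tails is $|\mathcal V_D|\ge N/(24r)\ge ND/(72L)$. Each tail is more than $rD\ge2L$ hops from $\mathcal V_0$.

*Step 3: the vector $\phi$.* Put $\gamma=40^D$ and $\Phi^2=60\cdot400^D$. On the layers and links, let
$$\phi_j=\gamma^{-d(j,\mathcal V_0)/(2r)}.$$
On the path of unused nodes, let $\phi=1$. Along each tail, let $\phi$ grow geometrically from $\phi_u=\gamma^{-D/2}$ to $\Phi$ in $r$ steps, and then stay equal to $\Phi$. Thus $\|\phi_{P_u}\|^2\ge r\Phi^2$.

The ratio between neighboring values is at most
$$(\Phi\gamma^{D/2})^{1/r}\le e^{7D^2/r}\le\Theta.$$
At the end we divide $\phi$ by its maximum $\Phi$. This changes neither (4) nor property 3, and it gives properties 1 and 2.

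*Step 4: prescribing values on the last layer.* Every $g_w$ is constant on $P_u\cup\{u\}$. Let $G$ be the matrix that maps $w$ to the restriction of $g_w$ to $\mathcal V_D$.

Replace each link by its series conductance. All links between $\mathcal V_{i-1}$ and $\mathcal V_i$ then have the same conductance, proportional to $\gamma^{-i}$. The matrix $G$ gives the hitting distribution on $\mathcal V_0$ of the resulting walk on the layers. From $\mathcal V_i$, $i\ge1$, this walk moves to $\mathcal V_{i+1}$ with a probability that depends only on $i$ and is at most $2/\gamma$. Otherwise it moves according to $M_i$. Separating the walks that go straight to $\mathcal V_0$ gives
$$G=(1-q)M_D\cdots M_1+qG',\qquad q\le2D/\gamma\le5^{-D}/4,$$
where $G'$ is row stochastic.

Let $X\subseteq\mathcal V_D$ have at most $16^D$ elements, and let $z$ be supported on $X$. Each $M_i^{\mathsf T}$ enlarges supports by a factor of at most five. All intermediate supports thus have size at most $80^D\le n_0/4000$, and (7) applies $D$ times. Hence
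$$\|G^{\mathsf T}z\|_1\ge(5^{-D}-2q)\|z\|_1\ge\tfrac12\,5^{-D}\|z\|_1.$$
For $u\in X$, the functional $G^{\mathsf T}z\mapsto z_u$ is therefore well defined on a subspace of $\ell_1(\mathcal V_0)$, with norm at most $2\cdot5^D$. By the Hahn–Banach theorem, there is $w$ with
$$\|w\|_\infty\le2\cdot5^D,\qquad[Gw]_u=1,\qquad[Gw]_{u'}=0\ \text{ for }u'\in X\setminus\{u\}. \tag{8}$$

*Step 5: property 3.* Fix $u\in\mathcal V_D$. The ball $B_L(u)$ avoids $\mathcal V_0$, and its layer nodes are at most $D$ links from $u$. There are at most $\sum_{i=0}^D15^i\le16^D$ of them. The ball therefore contains at most $15r\cdot16^D$ nodes outside the tails.

Apply (8) with $X=B_L(u)\cap\mathcal V_D$, and call the result $w^{P_u}$. Then $\|w^{P_u}\|_1\le2\cdot5^Dn_0\le N^2/4$. Its harmonic extension $g$ equals one on $P_u$ and zero on every other tail that meets $B_L(u)$.

For $k\in P_u$ we have $B_L(k)\subseteq P_u\cup B_L(u)$. Outside the tails, $\phi\le1$ and $|g|\le2\cdot5^D$. These nodes contribute at most
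$$15r\cdot16^D\cdot4\cdot25^D=r\Phi^2\le\|\phi_{P_u}\|^2$$
to the sum in property 3. The tail $P_u$ contributes at most $\|\phi_{P_u}\|^2$. ∎

## Appendix C. Unknown Eigenvalue: Proof of Lemmas 3 and 4

*Proof of Lemma 3.* Let $R=\lfloor L/9\rfloor$ and $\beta=3\log N/R\le1/2$. All ties are broken by labels.

We start from the clustering of [15], used as a cover as in [11]. Each node $u$ draws an independent exponential variable $\zeta_u$ of rate $\beta$. Node $i$ chooses the center $u$ that maximizes the score $\min\{\zeta_u,R\}-d(u,i)$. This center is within $R$ hops. Let $J_u$ be the set of nodes that choose $u$.

If $j\in U(J_u)$, the score of $u$ at $j$ is within 2 of the best score at $j$. Ignore the truncation at $R$ for the moment, and condition on all variables except $\zeta_u$. The exponential tail shows that $u$ is within 2 of the best score with probability at most $e^{2\beta}$ times the probability that it is the best. Summing over $u$, node $j$ lies in at most $e^{2\beta}$ of the sets $U(J_u)$ on average.

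Truncation occurs with probability at most $Ne^{-\beta R}=N^{-2}$, and $\sum_u\nu(J_u)\le N^2$ always holds. Thus
$$\mathbb E\sum_u\nu(J_u)\le(e^{2\beta}-1)N+1\le CN\log N/L.$$

We next merge clusters. Place a token on every node. At stage $s=1,\dots,\lfloor\log_2R\rfloor$, mark each node independently with probability $2^{1-s}$. The tokens on a node move together to the nearest marked node if it is within $2^s$ hops, and otherwise stay.

A ball of radius $2^s$ has at least $2^s$ nodes, so it contains no mark with probability at most $e^{-2}$. The expected number $m_s$ of occupied nodes therefore satisfies
$$m_s\le2^{1-s}N+e^{-2}m_{s-1},\qquad m_0=N.$$
By induction $m_s\le3N/2^s$, and the final value is at most $6N/R$.

Merge the sets $J_u$ whose centers' tokens end on the same node, called their leader. Merging does not increase $\sum_J\nu(J)$. The leader of a node lies within $3R$ hops of it and is determined by that ball. The members of the cluster of $k$ thus lie in $B_{6R}(k)$ and can be identified from $B_{9R}(k)$. ∎

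*Proof of Lemma 4.* Let $n=|U|$, and let $A_\lambda$ be the submatrix of $\lambda I-S$ with rows $J$ and columns $U$. For the permitted values of $\lambda$ it has full row rank. By irreducibility, $\lambda_1$ is a permitted value, so $\mu_U$ belongs to the set being fitted.

Let $E$ be a fixed $(|J|-1)\times|J|$ matrix whose kernel is spanned by the restriction of $v_1$ to $J$. Let $Q_\lambda$ be the orthogonal projection onto $\ker(EA_\lambda)$, which has dimension $\nu(J)+1$. This kernel contains $\ker A_\lambda$. It also contains $\mu_U$, because $A_\lambda\mu_U=(\lambda-\lambda_1)\mu_J$.

Put $Z=\sup_\lambda\|Q_\lambda\xi_U\|$. Then $\langle\xi_U,f-\mu_U\rangle\le Z\|f-\mu_U\|$ for every $f$ in the fitted set, and hence in its closure. The optimality of $\hat f$ gives $\|\hat f-\mu_U\|^2\le2\langle\xi_U,\hat f-\mu_U\rangle$. Therefore $\|\hat f-\mu_U\|\le2Z$.

The matrix $H=EA_\lambda$ is affine in $\lambda$, and $Q_\lambda=I-H^{\mathsf T}(HH^{\mathsf T})^{-1}H$, read as $I$ if $|J|=1$. Each entry of $Q_\lambda$ is thus a ratio of polynomials of degree at most $2n$, with values in $[-1,1]$. Unless it is constant, it takes each value at most $2n$ times, so its total variation is at most $4n$. The curve $\lambda\mapsto Q_\lambda$ then has length at most $4n^3$ in operator norm, and it has a $1/n$-net of at most $5n^4$ of its points.

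For each $Q$ in the net, Gaussianity gives $\mathbb E\exp(\|Q\xi_U\|^2/(4p))\le2^{(\nu(J)+1)/2}$. By Jensen's inequality,
$$\mathbb E\max_Q\|Q\xi_U\|^2\le4p\log\big(5n^4\,2^{(\nu(J)+1)/2}\big).$$
The result follows from $Z\le\max_Q\|Q\xi_U\|+\|\xi_U\|/n$ and $n\le N$. ∎

## Appendix D. Size-Independent Rate: Proof of Lemmas 5 and 6

*Proof of Lemma 5.* Write $v=v_1$. Consider the irreducible Markov chain with transition probabilities $s_{ij}v(j)/(\lambda_1v(i))$, run independently of $W$. The probability of a walk from $k$ to $i$ is its weight multiplied by $v(i)/v(k)$. Hence $\tilde T_{ki}v(i)/v(k)$ is the probability that the chain started at $k$ first meets $W$ at $i$, without having left $B_R(k)$. In particular, $\tilde T_{ki}$ is finite, and
$$\sum_{i\in W}\tilde T_{ki}v(i)=(1-q_k)\,v(k),$$
where $q_k$ is the probability, given $W$, that no anchor is reached in this way.

The chain almost surely visits $R+1$ distinct nodes, and it stays in $B_R(k)$ until it has done so. Failure requires that none of these nodes be an anchor. Thus
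$$\mathbb E\,q_k^2\le\mathbb E\,q_k\le(1-\alpha)^{R+1}\le e^{-\alpha R}.$$
Since $\tilde Tv_W\in\mathcal C$, multiplying by $v(k)^2$ and summing over $k$ proves the lemma. ∎

*Proof of Lemma 6.* The case $W=\emptyset$ is trivial. Column $i$ of $T$ is supported in $B_R(i)$, and both that column and $b_i$ are determined by $B_{2R}(i)$. Row $i$ of $K$ is supported in $B_{2R}(i)$ and determined by $B_{4R}(i)$. By induction, $\theta_i^s$ is determined by $B_{2R(s+1)}(i)$. This proves locality. The entries of $K$ lie in $[0,1]$ and its diagonal is one, so $[K\mathbf 1]_i\le N_{2R}$.

Write $y^*=T\theta^*$ with $\theta^*\ge0$, and $y^s=T\theta^s$. The optimality conditions say that $K\theta^*\ge T^{\mathsf T}x$, with equality where $\theta_i^*>0$. Since $K\theta^*\ge\theta^*\ge0$, we obtain
$$K\theta^*\ge b,\qquad\theta^*\le b,\qquad b^{\mathsf T}\theta^*=\|y^*\|^2. \tag{9}$$

For any $z$ supported where $\theta^s>0$, the inequality $2z_iz_j\le z_i^2\theta^s_j/\theta^s_i+z_j^2\theta^s_i/\theta^s_j$ gives
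$$z^{\mathsf T}Kz\le\sum_iz_i^2\,[K\theta^s]_i/\theta^s_i.$$
Take $z=\theta^{s+1}$ and use (6) and (9). For every $s\ge1$, this yields
$$\|y^s\|^2\le b^{\mathsf T}\theta^s\le\langle y^s,y^*\rangle.$$
It follows that $\|y^s\|\le\|y^*\|$, that $b^{\mathsf T}\theta^s\le\|y^*\|^2$, and that
$$\|y^s-y^*\|^2\le\|y^*\|^2-\langle y^s,y^*\rangle\le\|y^*\|^2. \tag{10}$$

Define
$$V_s=\sum_{i:\,\theta_i^*>0}b_i\theta_i^*\log(\theta^*_i/\theta^s_i).$$
Using $\log a\ge1-1/a$ and then (10), we find for $s\ge1$ that
$$V_s-V_{s+1}\ge\sum_i\theta_i^*\big(b_i-[K\theta^s]_i\big)=\|y^*\|^2-\langle y^s,y^*\rangle\ge\|y^s-y^*\|^2.$$
The same inequality for the logarithm gives $V_{t+1}\ge\|y^*\|^2-b^{\mathsf T}\theta^{t+1}\ge0$. Since $\theta_i^1=b_i/[K\mathbf 1]_i\ge\theta_i^*/N_{2R}$, we also have $V_1\le\|y^*\|^2\log N_{2R}$. Telescoping gives
$$\sum_{s=1}^t\|y^s-y^*\|^2\le\|y^*\|^2\log N_{2R}.$$
Both claims now follow from this bound, (10), the bound $\|y^s\|\le\|y^*\|$, and convexity. ∎
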